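\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}

\title{A short proof of irreducibility\\ for dominating sets in random hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou, Wang, Wang and Xu that the dominating set problem on random $d$-uniform hypergraphs is irreducible. Fix $d\ge3$, let $k=\ln n+O(1)$, and choose the edge probability so that the expected number of dominating $k$-sets tends to a constant in $(0,1)$. For any prescribed set of $o(n)$ vertices, with high probability the existence of a dominating $k$-set can be reversed by degree-preserving exchanges that avoid those vertices. One exchange between two edges is enough when there is at most one solution. The proof uses Harris's inequality, one sum over overlaps, and symmetry.
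\end{abstract}

\section{Introduction}

The impossibility theorems of G\"odel \cite{godel} and Turing \cite{turing} rest on self-reference. A recent line of work seeks a finite counterpart: families of instances in which a small change reverses the answer but cannot be seen from a given part of the input. Such \emph{self-referential instances} were studied by Xu and Zhou \cite{xz} for constraint satisfaction, by Li et al.\ \cite{li} for cliques, by Zhou \cite{zhou} for domination in graphs, and by Fang et al.\ \cite{fang} for satisfiability.

Zhou, Wang, Wang and Xu \cite{zwwx} treated domination in random $d$-uniform hypergraphs with $d\ge3$, at the threshold for dominating sets of size $\ln n$. Their main theorem says that this problem is \emph{irreducible}: an induced subgraph on $n^c$ vertices, $c<1$, does not determine the answer. They use one second moment calculation for dominating sets and a longer one for sets that miss exactly one vertex. They then estimate the probabilities that a suitable exchange of edges exists outside the subgraph and that it creates no unwanted solution.

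In this paper we keep their exchange and their use of sets that miss one vertex, both of which appear for graphs in \cite{zhou}. Three observations shorten the rest.
\begin{enumerate}
\item The longer second moment calculation is unnecessary. The Harris and Cauchy--Schwarz inequalities reduce it to the shorter one, and this replaces the appendix of \cite{zwwx}.
\item The sets that nearly dominate, together with the vertices they miss, occupy a very small vertex set. If one edge of the exchange has at most one vertex there, its side effects are controlled deterministically.
\item The inspected subgraph can be ignored until the end. An exchange involves only $2d$ vertices, so by symmetry it is unlikely to touch any given $o(n)$ vertices.
\end{enumerate}
The resulting proof allows $o(n)$ vertices in place of $n^c$, and covers instances with several solutions. It also closes a gap. The moment formulas of \cite{zwwx} treat different vertices as being dominated independently, although for $d\ge3$ one edge can dominate several of them. Lemma~\ref{lem:product} shows that this dependence is negligible.

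The proof of that lemma combines the sequential conditioning of Boppana and Spencer \cite{bs} with a device used by Bohman, Warnke and Zhu \cite{bwz}, namely ignoring the edges at one vertex and conditioning on its neighbourhood. Counting pairs of dominating sets by their overlap is standard; see Wieland and Godbole \cite{wg}. Our second observation has a relative in \cite{fang}, where a first moment count of near-solutions yields a clause that can safely be removed.

\section{The dominating set problem on random hypergraphs}

\subsection{The model}

Fix $d\ge3$ and $0<\delta<1$, and let $k=\ln n+O(1)$ be an integer. The random hypergraph $G=G_d(n,p)$ has a vertex set $V$ of size $n$, and its edges are $d$-subsets of $V$ chosen independently with probability $p$. We write $a\sim b$ for $a=(1+o(1))b$, and ``w.h.p.'' for ``with probability $1-o(1)$''. Throughout, $n$ is large.

An edge \emph{joins} a vertex $v\notin S$ to a set $S$ if it contains $v$ and meets $S$. Let $Z_S$ be the set of vertices outside $S$ that no edge of $G$ joins to $S$. We call $S$ \emph{dominating} if $Z_S=\emptyset$ and \emph{quasi-dominating} if $|Z_S|=1$. Let $X=X(G)$ be the number of dominating $k$-sets. The problem is to decide whether $X>0$.

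For a $k$-set $S$ and a vertex $v\notin S$, put
\[
q=\Pr(v\in Z_S)=(1-p)^M,\qquad M=\binom{n-1}{d-1}-\binom{n-1-k}{d-1}.
\]
As in \cite{zwwx}, we choose $p$ so that
\begin{equation}\label{eq:p}
\binom nk(1-q)^{n-k}\to\delta .
\end{equation}
We check after Lemma~\ref{lem:first} that this is equivalent to $\E X\to\delta$.

\subsection{Irreducibility and symmetry mappings}

Following the proofs in \cite{zhou,zwwx}, we take irreducibility to mean that for a set $U$ of at most $n^c$ vertices, where $c<1$ is any constant, some hypergraph $G'$ on $V$ has $G'[U]=G[U]$ and the opposite answer. If $G'$ is unrestricted, this is immediate: deleting all edges not contained in $U$ leaves more than $k$ isolated vertices, while adding all $d$-sets not contained in $U$ lets one vertex dominate. The substance of \cite{zwwx} is that $G'$ can be reached by the following small change, and we prove the theorem in that stronger form.

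\begin{definition}
Let $e,f$ be disjoint edges, let $x\in e$ and $y\in f$, and suppose that $e-x+y$ and $f-y+x$ are not edges. A \emph{switch} replaces $e,f$ by these two sets.
\end{definition}

This is the exchange called a \emph{symmetry mapping} in \cite{zwwx}. It preserves all degrees and the number of edges.

\subsection{Main result}

\begin{theorem}\label{th:main}
Fix $d\ge3$ and $0<\delta<1$, let $k=\ln n+O(1)$, and let $p$ satisfy \eqref{eq:p}. Then the dominating set problem on $G=G_d(n,p)$ is irreducible w.h.p. More precisely, let $U\subseteq V$ be a prescribed set of $o(n)$ vertices. W.h.p., at most $\max\{1,X(G)\}$ switches, using only edges disjoint from $U$, turn $G$ into a hypergraph $G'$ with
\[
X(G')=\begin{cases}0&\text{if }X(G)>0,\\ 1&\text{if }X(G)=0.\end{cases}
\]
Moreover, $\Pr(X=0)\ge1-\delta-o(1)$ and $\Pr(X=1)\ge\delta(1-\delta)-o(1)$.
\end{theorem}

Thus instances with no solution and instances with a unique solution both have probability bounded away from zero. One switch outside $U$ carries almost every instance of either kind to an instance of the other kind.

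\section{Proof of Theorem \ref{th:main}}

We first count dominating and quasi-dominating sets, and then construct the switches. We use Harris's inequality \cite{harris}: when edges are present independently, two increasing events are positively correlated, and an increasing and a decreasing event are negatively correlated.

Put $\mu=nq$. Taking logarithms in \eqref{eq:p} gives $\mu\sim\ln\binom nk$. Since $M\sim k\binom n{d-2}$ and $-M\ln(1-p)=-\ln q\sim k$, we obtain
\begin{equation}\label{eq:par}
\mu\sim\ln^2n,\qquad \binom nk e^{-\mu}\to\delta,\qquad p\binom n{d-2}\to1 .
\end{equation}
The next lemma lets us compute as if different vertices behaved independently.

\begin{lemma}\label{lem:product}
Let $K,W\subseteq V$ be disjoint, with $|K|\le2k$. For each $v\in W$, let $B_v$ be a decreasing event determined by the edges joining $v$ to $K$, with $\Pr(B_v)\le\rho:=n^{-2/3}$. Then, uniformly in these choices,
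\[
\Pr(\text{no $B_v$ occurs})\sim\exp\Big(-\sum_{v\in W}\Pr(B_v)\Big).
\]
\end{lemma}

\begin{proof}
Order $W$, fix $v\in W$, and let $A$ be the event that no $B_w$ with $w<v$ occurs. Let $A'$ and $B'_w$ be the events $A$ and $B_w$ evaluated after deleting all edges at $v$. Let $Y$ be the union of the edges joining $v$ to $K$. The primed events are independent of the edges at $v$, and $B_w$ agrees with $B'_w$ when $w\notin Y$. As $\Pr(w\in Y)=O(k/n)$, it follows that $\Pr(B'_w)\le2\rho$.

Given $Y$, the event $A$ implies that no $B'_w$ with $w<v$ and $w\notin Y$ occurs. By Harris's inequality, this has probability at most $\Pr(A')(1-2\rho)^{-|Y|}$. Now $|Y|\le d\xi$, where the number $\xi$ of edges joining $v$ to $K$ is binomial with mean $O(k)$. Since $\E t^\xi\le e^{(t-1)\E\xi}$ for $t\ge1$, we get $\Pr(A)\le e^{O(k\rho)}\Pr(A')$. Harris's inequality and $A'\subseteq A$ now give
\[
\Pr(B_v)\ge\Pr(B_v\mid A)\ge\frac{\Pr(B_v)\Pr(A')}{\Pr(A)}\ge\Pr(B_v)-O(k\rho^2).
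\]
Hence $1-\Pr(B_v\mid A)=\exp(-\Pr(B_v)+O(k\rho^2))$. Multiply over $v\in W$, and note that $nk\rho^2\to0$.
\end{proof}

\subsection{Dominating sets of size $k$}

\begin{lemma}\label{lem:first}
Let $X_j$ count the $k$-sets $S$ with $|Z_S|=j$. For fixed $j\ge0$, we have $\E X_j\sim\delta\mu^j/j!$. Also $\E|Z_S|^2\sim\mu^2$ for every $k$-set $S$.
\end{lemma}

\begin{proof}
Let $J$ be a $j$-set disjoint from $S$. Only $O(kn^{d-3})$ possible edges meet $S$ and contain two given vertices outside $S$, and $pkn^{d-3}=O(k/n)$. So $\Pr(J\subseteq Z_S)\sim q^j$, and the cases $j=1,2$ give the second assertion.

Given $J\subseteq Z_S$, we have $Z_S=J$ exactly when each vertex outside $S\cup J$ is joined to $S$ by an edge avoiding $J$. These edges are unaffected by the conditioning, and each vertex fails with probability $q(1+O(k/n))$. By Lemma~\ref{lem:product}, $\Pr(Z_S=J)\sim q^je^{-\mu}$. Sum over $S$ and $J$.
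\end{proof}

In particular, \eqref{eq:p} implies $\E X\to\delta$. The converse follows by comparison with the values of $p$ for $\delta\pm\varepsilon$, since both $\E X$ and the left side of \eqref{eq:p} increase with $p$.

The following estimate is the only form of solution independence that we need.

\begin{lemma}\label{lem:pairs}
For $k$-sets $S,T$, let $\pi(S,T)=\max_{|J|\le2}\Pr(Z_S\cup Z_T\subseteq J)$. Summing over ordered pairs,
\[
\sum_{S\cap T=\emptyset}\pi(S,T)\le\delta^2+o(1),\qquad
\sum_{0<|S\cap T|<k}\pi(S,T)=O(n^{-1/3}).
\]
\end{lemma}

\begin{proof}
Let $|S\cap T|=i$. Adding a vertex to a set of size $s<2k$ multiplies the probability that it misses a given outside vertex by $(1-p)^{\binom{n-s-2}{d-2}}$, which is at most $1/2$ by \eqref{eq:par}. So for $v\notin S\cup T$, the event $B_v=\{v\in Z_S\cup Z_T\}$ has probability between $2q-2^{i-k}q$ and $2q$. Lemma~\ref{lem:product}, with $K=S\cup T$ and $W=V\setminus(K\cup J)$, gives
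\[
\pi(S,T)\le(1+o(1))\exp(-2\mu+2^{i-k}\mu).
\]
At most $\binom nk^2(k^2/n)^i$ pairs have overlap $i$, so together they contribute at most
\[
(\delta^2+o(1))\,(k^2/n)^i\exp(2^{i-k}\mu).
\]
For $i=0$ this is $\delta^2+o(1)$. For $1\le i<k$, the sequence $2^i/i$ is nondecreasing, so $2^{i-k}\mu\le i\mu/(2k-2)\le0.6\,i\ln n$. The contribution is then at most $n^{-i/3}$.
\end{proof}

Lemma~\ref{lem:pairs} gives $\E[X(X-1)]\le\delta^2+o(1)$. The last sentence of Theorem~\ref{th:main} follows, because
\[
\Pr(X=0)\ge1-\E X,\qquad \Pr(X=1)\ge\E X-\E[X(X-1)].
\]

\subsection{Quasi-dominating sets of size $k$}

\begin{lemma}\label{lem:quasi}
W.h.p.\ there is a quasi-dominating $k$-set. Moreover, w.h.p.\ any two distinct quasi-dominating $k$-sets $S,T$ are disjoint and do not satisfy both $Z_S\subseteq T$ and $Z_T\subseteq S$.
\end{lemma}

\begin{proof}
The event $\{v\in Z_S,\ w\in Z_T\}$ is decreasing, and $\{Z_S\cup Z_T\subseteq\{v,w\}\}$ is increasing. Hence, for all $v,w\in V$,
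\begin{equation}\label{eq:harris}
\Pr(Z_S=\{v\},\,Z_T=\{w\})\le\Pr(v\in Z_S,\,w\in Z_T)\,\pi(S,T).
\end{equation}
Sum over $v,w$, and apply Cauchy--Schwarz and Lemma~\ref{lem:first}:
\[
\Pr(|Z_S|=|Z_T|=1)\le\E\big[|Z_S||Z_T|\big]\,\pi(S,T)\le(1+o(1))\mu^2\pi(S,T).
\]
By Lemma~\ref{lem:pairs}, $\E[X_1(X_1-1)]\le(1+o(1))\delta^2\mu^2$. Since $\E X_1\sim\delta\mu\to\infty$, Chebyshev's inequality gives $X_1>0$ w.h.p.

The same bound shows that the expected number of intersecting pairs is $O(\mu^2n^{-1/3})=o(1)$. Finally, summing \eqref{eq:harris} only over $v\in T$ and $w\in S$ shows that the expected number of disjoint pairs with $Z_S\subseteq T$ and $Z_T\subseteq S$ is $O(k^2q)=o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

W.h.p.\ $G$ has the following three properties.
\begin{enumerate}
\item[(a)] For every $k$-set $S$, some vertex $v_S\notin S$ is joined to $S$ by at most one edge.
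\item[(b)] Every vertex has degree at least $n/d$.
\item[(c)] For all vertices $x\ne y$, at most $k$ edges contain both, and at most $k$ sets $F\subseteq V\setminus\{x,y\}$ have both $F+x$ and $F+y$ as edges.
\end{enumerate}
For (a), a given vertex qualifies with probability $q(1+Mp/(1-p))\sim kq$. So by Lemma~\ref{lem:product}, (a) fails with probability at most $\binom nk e^{-(1+o(1))k\mu}=o(1)$. Property (b) follows from Chernoff's bound, as the expected degree is $(1+o(1))n/(d-1)$. Each count in (c) is binomial with bounded mean, because $d\ge3$, and so exceeds $k$ with probability at most $O(1)^k/k!=o(n^{-2})$.

Fix an integer $r\ge1$, and define
\[
R=\bigcup_{|S|=k,\ |Z_S|\le2dr}\big(S\cup Z_S\cup\{v_S\}\big).
\]
By Lemma~\ref{lem:first} and Markov's inequality, $|R|\le n^{1/3}$ w.h.p., and $\Pr(X>r)\le1/r$. We may therefore assume, with probability at least $1-1/r-o(1)$, that $X\le r$, that $|R|\le n^{1/3}$, and that (a)--(c) and the conclusions of Lemma~\ref{lem:quasi} hold. We now construct $G'$ deterministically, ignoring $U$ for the moment. The sets $Z_S$ always refer to the original $G$.

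If $G'$ has at most $2r$ edges not in $G$ and a $k$-set $T$ dominates $G'$, then these new edges cover $Z_T$, so $|Z_T|\le2dr$. Thus
\begin{equation}\label{eq:R}
T\cup Z_T\subseteq R\qquad\text{for every dominating $k$-set $T$ of $G'$.}
\end{equation}

All our switches have the following form. Suppose that fewer than $r$ have been made, so that (b) still holds and (c) holds with $2k$ in place of $k$. Let $e$ be an edge, and let $x\in e$ and $y\notin e$ be such that $e-x+y$ is not an edge. At most $2k(|R|+d+1)<n/d$ edges $f\ni y$ contain another vertex of $R\cup e$ or have $f-y+x$ as an edge. Switch $e$ with any other edge $f\ni y$. We call this \emph{replacing $x$ by $y$ in $e$}. The second new edge, $f-y+x$, has at most one vertex in $R$.

\medskip
\noindent\textbf{Case 1: $X>0$.}
Take the dominating $k$-sets $S$ of $G$ in turn. If an edge $e$ currently joins $v_S$ to $S$, replace $v_S$ in $e$ by a vertex $y\notin R\cup e$. This is possible because $e-v_S$ has at least two vertices, so $e-v_S+y$ is an edge for at most $2k$ choices of $y$.

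Such a switch only shrinks the intersection of $e$ with $R$. Hence, for $T\subseteq R$ and $z\in R\setminus T$, the number of edges joining $z$ to $T$ never increases. By (a), each $S$ therefore misses $v_S$ once its turn is over. By \eqref{eq:R}, no new dominating $k$-set arises. So $X(G')=0$, after at most $X$ switches.

\medskip
\noindent\textbf{Case 2: $X=0$.}
Take a $k$-set $S$ with $Z_S=\{v\}$. For each vertex outside $S\cup\{v\}$, reserve one edge joining it to $S$. At least $kn/d^2$ edges meet $S$, at most $n$ are reserved, and at most $k|R|^2=o(n)$ contain two vertices of $R$. So some unreserved edge $e$ has $e\cap R=\{u\}$ with $u\in S$. Replace a vertex $x\ne u$ of $e$ by $v$; the set $e-x+v$ is not an edge of $G$, since $v\in Z_S$. The other removed edge contains $v$, so it is not reserved either. Hence $S$ dominates $G'$.

The only pair of vertices of $R$ that lies in a new edge is $\{u,v\}$. Let $T$ be any dominating $k$-set of $G'$. As $Z_T\ne\emptyset$, \eqref{eq:R} shows that either $Z_T=\{v\}$ and $u\in T$, or $Z_T=\{u\}$ and $v\in T$. Lemma~\ref{lem:quasi} excludes both when $T\ne S$. So $X(G')=1$.

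\medskip
It remains to avoid $U$. Call a set of $2dr$ vertices \emph{good} if it contains all the edges of some sequence of at most $\max\{1,X\}$ switches with the required outcome. We have shown that a good set exists with probability at least $1-1/r-o(1)$. Let $Q$ be a uniformly random good set, with $Q=\emptyset$ if there is none. The distribution of $Q$ is invariant under permutations of $V$, so
\[
\Pr(Q\cap U\ne\emptyset)\le\frac{2dr\,|U|}{n}=o(1).
\]
The conclusion of the theorem thus fails with probability at most $1/r+o(1)$. Since $r$ is arbitrary, the proof is complete. \qed

\section{Conclusions}

At the threshold \eqref{eq:p}, irreducibility comes from two facts: the answer can be reversed on a few vertices, and the model favours no vertex over another. The result concerns the information carried by an induced subgraph, and we draw no conclusion about running time. We end with two other readings of irreducibility that follow quickly under the same assumptions.

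First, $U$ may be chosen after seeing $G$ if degrees need not be preserved. W.h.p., if $X\le1$, then for every $U$ with $|U|\le n/2$, changing at most $k^2$ edges gives $G'$ with $G'[U]=G[U]$ and $X(G')=1-X$. If $S$ is the unique solution, delete the edges joining one vertex outside $U\cup S$ to $S$. If $X=0$, take $r=1$ and $u,v$ as in Case~2, and add an edge consisting of $u$, $v$ and $d-2$ vertices outside $U\cup R$. Uniqueness follows as in that case.

Second, a prescribed nonempty set $U$ of $o(n)$ vertices does not help even on average. Let $h=\mathbf 1_{\{X>0\}}-\Pr(X>0)$. Take $m=\lfloor n/|U|\rfloor$ disjoint sets $U_1=U,U_2,\dots,U_m$ of equal size, and put $h_i=\E[h\mid G[U_i]]$. These orthogonal projections of $h$ are independent, centred and identically distributed, so Bessel's inequality gives $\E h_1^2\le\E h^2/m=o(1)$. Hence every rule that sees only $G[U]$ errs with probability at least
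\[
\min\{\Pr(X=0),\Pr(X>0)\}-o(1)\ge\delta(1-\delta)-o(1).
\]

\end{document}
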